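# On the Optimal Heavy-Traffic Delay of Coded Storage with Exponential Disks and No Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $(m,n,k)$ fork-join system of Joshi, Liu and Soljanin, $m$ disks hold copies of an $(n,k)$ MDS codeword, and each request is forked to $n$ of them. We ask how small the mean download time can be when the dispatcher knows nothing about the queues. We assume Poisson requests, independent exponential read times of rate $k\mu$, fixed $k<n$, and load $\rho\to1$. For $m\ge 1/(1-\rho)$, the minimum is

$$(1+o(1))\,\frac{1}{n\mu}\log_z\frac1{1-\rho},\qquad\text{where } z>1 \text{ solves } \frac{z-1}{\ln z}=\frac nk .$$

The lower bound allows any non-anticipating scheduling at the disks. It is attained by a shuffled round-robin rule with first-come first-served disks, and this rule is within a factor $2+o(1)$ of optimal for every $m$. The constant is less than half of the one known for independent random forking. For $k\ge2$ and $m\ge1/(1-\rho)$, the rule is also asymptotically faster than sending each request to the group of disks with the fewest jobs, which requires feedback.

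## I. Introduction

A large storage system has many more disks than a practical code has blocks. Joshi, Liu and Soljanin [1] model this by the $(m,n,k)$ fork-join system. The $m$ disks form groups of $n$, and each group stores the content under an $(n,k)$ maximum distance separable (MDS) code. A request queues at all the disks of one group. When $k$ of them have answered, its other tasks are cancelled. The parameter $n$ sets the signaling and decoding cost, and the total storage is $m/k$.

The group can be chosen uniformly at random, but then the delay grows like $1/(1-\rho)$ with the load $\rho$, however large $m$ is. The simulations in [1, Sec. V] show that power-of-$d$ and least-work-left assignment are faster. These policies need reports on the state of the queues. In this paper we determine how far the heavy-traffic delay can be reduced with the same code, the same storage and the same number of tasks per request, and without such reports.

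### A. Previous Work

For a single group, the bounds of [1] were refined by Badita, Parag and Chamberland [2]. Stability with heterogeneous servers is studied in [3].

For many servers, the most studied rule without feedback forks each job to an independent random set of servers. Gardner et al. [4] analyze it for $k=1$, and Duffy and Shneer [5] for MDS codes. Shneer and Stolyar [6] and Stolyar [7] justify its mean-field limit.

The closest quantitative result is that of Hellemans and Van Houdt [8], who let $m\to\infty$ and then $\rho\to1$. In our notation they obtain the asymptote

$$\frac{1}{(n-k)\mu}\ln\frac1{1-\rho}. \tag{1}$$

It describes the response time of random forking when $k=1$. For any $k<n$, it also describes the waiting time when the $k$ least loaded of $n$ random servers are used.

Without redundancy, round robin is the classical optimal rule for a dispatcher that cannot see the queues [9]. With redundancy, Behrouzi-Far and Soljanin [10], [11] observe that round robin balances the load, while random choice gives jobs more varied sets of servers. They propose block designs to obtain both benefits, and support them by combinatorial indicators and simulations of a cancel-on-start model. We know of no earlier work that identifies the optimal delay over all feedback-free rules with redundancy.

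### B. Our Contributions

Our results are for exponential read times, fixed $k<n$, and $\rho\to1$.

- We construct a feedback-free rule, *shuffled round robin*, and bound its delay uniformly in $m$ (Theorem 1). No mean-field limit is taken.
- We prove a lower bound for all feedback-free policies (Theorem 2). The two bounds agree to first order if $m(1-\rho)\ln\frac1{1-\rho}$ tends to $0$ or to $\infty$. They are always within a factor $2+o(1)$.
- For $k\ge 2$ and $m\ge1/(1-\rho)$, we show that power-of-$d$ group assignment by number of jobs is slower than our rule by at least a constant factor greater than one (Theorem 3). This holds for every $d\ge2$, including join-the-shortest-queue.

We borrow the hyperbolic cosine potential from Peres, Talwar and Wieder [12], and the quadratic drift method from Eryilmaz and Srikant [13]. Logarithmic delay bounds forced by rare runs of events appear in Neely [14]. The main new step is Lemma 4, which bounds, with the optimal exponent, how far a disk gets ahead of the others.

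Section II gives the model and two basic lemmas. Section III proves the two bounds and states the resulting trade-off. Section IV treats power-of-$d$ assignment, and Section V concludes.

## II. Preliminary Concepts

### A. Storage Layout and Notation

Fix $1\le k<n$ and let $m=gn$. Arrange the disks in $g$ rows and $n$ columns. Every disk in column $c$ stores block $c$ of one $(n,k)$ MDS codeword. The rows are the groups of [1].

Jobs arrive as a Poisson process of rate $\lambda$ to an initially empty system. Read times are independent and exponential with rate $\mu'=k\mu$. If $R_j$ is the response time of job $j$, the mean response time is

$$T=\limsup_{M\to\infty}\frac1M\sum_{j\le M}\mathrm E R_j .$$

Write

$$\rho=\frac{\lambda}{m\mu}<1,\qquad \delta=1-\rho,\qquad L=\ln\frac1\delta,\qquad s=\frac nk .$$

Let $z>1$ be the unique solution of

$$z-1=s\ln z. \tag{2}$$

Thus $s$ is the logarithmic mean of $1$ and $z$. This is smaller than their arithmetic mean, so $z>2s-1$. Our bounds involve the two quantities

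$$T_{\rm pool}=\frac{k+1}{2k\,m\mu\,\delta},\qquad T_{\log}=\frac{L}{n\mu\ln z}.$$

In all lemmas and proofs we choose the time unit so that $\mu'=1$. Then $\lambda=\rho sg$, $T_{\rm pool}=(k+1)/(2m\delta)$ and $T_{\log}=L/(z-1)$.

The positive constants $c$ and $C$ may change from line to line. They depend only on $n$, $k$ and on fixed auxiliary parameters $\theta$ and $\eta$. A bar denotes an average over the disks, or over the groups in Section IV.

### B. Assignment Policies

**Definition 1 (Feedback-free policy).** A policy creates at most $n$ tasks for each job. Each task is placed at a disk, at or after the arrival of the job, and is never moved. A job cannot depart until $k$ of its tasks are complete, and its remaining tasks are discarded when it departs.

The policy is *feedback-free* if the times and disks of all placements are determined by the arrival times and by independent random choices. Service order, preemption, idling and early cancellation may depend on the whole past of the system, but not on unrevealed read times.

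Only placement is restricted. Cancellation messages are still sent, as in [1].

**Definition 2 (Shuffled round robin).** Divide the jobs into *rounds* of $g$ consecutive arrivals. For each round, draw an independent uniform permutation of each column. On arrival, the $j$th job of the round is forked to the $j$th disk of each permuted column. Disks serve first-come first-served (FCFS), and a job departs at its $k$th completion.

Every disk receives exactly one task per round, and every job is sent to $n$ distinct coded blocks.

### C. Role of Memorylessness

We may give each disk an independent rate-one Poisson clock. When the clock rings, the task in service completes. A ring at an idle disk is *wasted*. Let $N(t)$ be the number of jobs in the system.

**Lemma 1 (Conservation).** Under any policy with $T<\infty$, with or without feedback,

$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau \mathrm EN(t)\,dt\le\lambda T,\qquad \limsup_{\tau\to\infty}\frac{\mathrm E[\text{rings wasted in }[0,\tau]]}{\tau}\le\delta m .$$

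*Proof.* Let $K(\tau)$ count the arrivals up to time $\tau$. Fix $\eta>0$ and put $M=\lceil(1+\eta)\lambda\tau\rceil$. Then

$$\int_0^\tau N(t)\,dt\le\sum_{j\le M}R_j+\tau(K(\tau)-M)^+ .$$

The mean of the last term tends to zero. Letting $\eta\to0$ gives the first claim.

At least $k(K(\tau')-N(\tau'))$ tasks are complete by time $\tau'$. So for every $\tau'\ge\tau$, the expected waste in $[0,\tau]$ is at most $\delta m\tau'+k\,\mathrm EN(\tau')$. Average this over $\tau'\in[\tau,(1+\eta)\tau]$. The average of $\mathrm EN(\tau')$ stays bounded by the first claim, and the second claim follows. ∎

Next consider one job forked to a set $G$ of $n$ FCFS disks. Suppose that disk $i$ becomes free after time $V_i$, and let $X_i$ be its read time. The job departs after time $D_G$, the $k$th smallest of the numbers $V_i+X_i$. It occupies disk $i$ for time

$$U_i=\min\{X_i,(D_G-V_i)^+\}.$$

Parts (a) and (b) of the next lemma are known; see [6], [7].

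**Lemma 2 (Work added by one job).** Fix the $V_i$ and let $p_i=\mathrm EU_i$.

(a) The sum $\sum_{i\in G}U_i$ is Erlang with shape $k$ and rate one. In particular, $\sum_{i\in G} p_i=k$.

(b) If $V_i\le V_j$, then $p_i\ge p_j$.

(c) If $\max_GV_i-\min_GV_i\ge b_0:=n\ln(2n^2)$, then $\max_Gp_i-\min_Gp_i\ge1/(2n^2)$.

*Proof.* (a) The job completes tasks at a rate equal to the number of disks serving it. Measured in accumulated service, its completions therefore form a rate-one Poisson process, stopped at the $k$th point.

(b) Let $D_{-i}$ be the $k$th smallest of the $V_j+X_j$ with $j\ne i$. It is independent of $X_i$, and $U_i=\min\{X_i,(D_{-i}-V_i)^+\}$. Since $\mathrm E\min(X_i,b)=\Pr(X_i\le b)$ for $b\ge0$, the number $p_i$ is the probability that task $i$ completes. If $V_i\le V_j$, exchanging $X_i$ and $X_j$ maps the event that $j$ completes into the event that $i$ completes.

(c) For some $1\le j<n$, the $j$ smallest workloads lie at least $\ln(2n^2)$ below all the others. With probability at least $1-1/(2n)$, these $j$ disks all have read times shorter than this gap. In that case $\min(j,k)$ of them complete. Hence

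$$\max_G p_i\ge\frac{k}{n-1}\Bigl(1-\frac1{2n}\Bigr)\ge\frac kn+\frac1{2n^2},$$

while $\min_G p_i\le k/n$. ∎

## III. The Feedback-free Fork-join System

### A. Workloads under Shuffled Round Robin

Suppose a job is released at time $r$, and disk $i$ is free of earlier tasks at time $F_i$. Put $B_i=\max(F_i,r)$. The job departs at the $k$th smallest of the $B_i+X_i$, say $D$. Disk $i$ is next free at $\max\{B_i,\min(B_i+X_i,D)\}$.

These maps are nondecreasing in $r$ and in the $F_i$. Holding each job until the last arrival of its round can therefore only delay departures. We analyze this slower system.

Let $V_i$ be the workload of disk $i$ just before a round is released, so that $V=0$ in the first round. A prime denotes the next round. Then

$$V_i'=(V_i+U_i-A)^+=V_i+U_i-A+J_i, \tag{3}$$

where $A$ is the time between the two releases and $J_i\in[0,A]$ is the idle time of disk $i$. The variable $A$ is independent of $(V,U)$. It has mean $a=1/(\rho s)$ and variance $a^2/g$. By Lemma 2(a), $m\bar U$ is Erlang with shape $kg$ and is independent of $V$ and the permutations. In particular, $\mathrm E\bar U=1/s$.

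Define the *lead* of disk $i$ as $\ell_i=\bar V-V_i$, and put $Y_i=\bar U-U_i$. Then

$$\ell_i'=\ell_i+Y_i+\bar J-J_i .$$

Draining for time $A$ preserves the order of the workloads, and $J_i$ is largest where the lead is largest. So for each $j$, draining does not increase the sum of the $j$ largest leads, and the sum of all leads stays zero. By Karamata's majorization inequality, every convex $h$ satisfies

$$\sum_ih(\ell_i')\le\sum_ih(\ell_i+Y_i). \tag{4}$$

Draining for a longer time is the same as draining twice. Hence the left side of (4) is also nonincreasing in $A$.

We first show that most disks stay close to the average. Let $\Gamma_\beta=\frac1m\sum_i\cosh(\beta\ell_i)$.

**Lemma 3 (Concentration of workloads).** There is $\alpha>0$, depending only on $n$ and $k$, such that in every round

$$\mathrm E\,\Gamma_\alpha\le2,\qquad \mathrm E\bigl[((\Gamma_\alpha-2)^+)^2\bigr]\le C/m .$$

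*Proof.* Let $0<\beta\le1/16$. Put $\sigma_i=\sinh(\beta\ell_i)$ and $\Gamma_\beta^*=\frac1m\sum_i\cosh(\beta(\ell_i+Y_i))$. By (4), $\Gamma'_\beta\le\Gamma^*_\beta$.

*Drift.* Taylor's formula gives

$$\cosh(\beta(\ell_i+Y_i))\le\cosh(\beta\ell_i)+\beta Y_i\sigma_i+\tfrac12\beta^2Y_i^2e^{\beta|Y_i|}\cosh(\beta\ell_i).$$

Condition on $V$ and the permutations. Since $|Y_i|\le\max(X_i,\bar X)$, the mean of $Y_i^2e^{\beta|Y_i|}$ is at most $C$. The mean of $Y_i$ is $1/s-p_i$.

For the disk set $G$ of a job, let $\omega_G=\max_G\sigma_i-\min_G\sigma_i$. Then

$$\sum_{i\in G}\sigma_i\Bigl(\frac1s-p_i\Bigr)=-\frac1n\sum_{\{i,j\}\subset G}(\sigma_i-\sigma_j)(p_i-p_j)\le-\frac1{2n^3}\Bigl(\omega_G-\beta b_0\sum_{i\in G}\cosh(\beta\ell_i)\Bigr). \tag{5}$$

To see the inequality, note that each product in the middle sum is nonnegative by Lemma 2(b). If the workloads in $G$ have range at least $b_0$, apply Lemma 2(c) to the extreme pair. Otherwise the last bracket is nonpositive, by the mean value theorem.

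Now average over the permutations. The set $G$ consists of an independent uniform disk from each column. So for independent uniform disks $i,j$ in two different columns, $\mathrm E|\sigma_i-\sigma_j|\le\mathrm E\omega_G$. For two in the same column, the triangle inequality through another column gives the bound $2\mathrm E\omega_G$. Thus

$$\mathrm E\omega_G\ge\frac1{2m^2}\sum_{i,j}|\sigma_i-\sigma_j| .$$

For $b>0$ and real $v$,

$$|\sinh\beta b-\sinh\beta v|\ge\frac{b-v}{2b}\sinh\beta b .$$

This is immediate for $v\ge b$ and for $-b\le v\le0$. In the other cases it holds because $\sinh(w)/w$ increases with $|w|$.

Since $\sum_j\ell_j=0$, this inequality and its mirror image give $\frac1m\sum_j|\sigma_i-\sigma_j|\ge|\sigma_i|/2$ for every $i$. Also $|\sinh|\ge\cosh-1$, so $\mathrm E\omega_G\ge(\Gamma_\beta-1)/4$. Summing (5) over the $g$ jobs yields

$$\mathrm E[\Gamma^*_\beta\mid V]\le\Gamma_\beta-\frac{\beta}{8n^4}(\Gamma_\beta-1)+C\beta^2\Gamma_\beta .$$

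Hence there is $0<\alpha\le1/32$ such that, for all $\beta\le2\alpha$,

$$\mathrm E[\Gamma^*_\beta\mid V]-2\le\Bigl(1-\frac\beta{16n^4}\Bigr)(\Gamma_\beta-2). \tag{6}$$

Initially $\Gamma_\beta=1$. So $\mathrm E\Gamma_\alpha\le2$ and $\mathrm E\Gamma_{2\alpha}\le2$ in every round.

*Variance.* Condition on $V$ only. Let $G_j$ be the disk set of the $j$th job of the round, and put

$$f_j=\frac1n\sum_{i\in G_j}\cosh\bigl(\alpha(\ell_i+1/s-U_i)\bigr),\qquad\tilde\Gamma=\frac1g\sum_jf_j .$$

Each $f_j$ is a nonnegative function of $G_j$ and the read times of job $j$, and $\mathrm Ef_j^2\le C\Gamma_{2\alpha}$. For $g\ge2$, the law of $(G_1,G_2)$ has density at most $(g/(g-1))^n\le1+C/g$ with respect to the product of its marginals. Therefore $\mathrm{Cov}(f_1,f_2)\le(C/g)(\mathrm Ef_1)^2$, and $\mathrm{Var}\,\tilde\Gamma\le C\Gamma_{2\alpha}/m$.

Next,

$$|\Gamma^*_\alpha-\tilde\Gamma|\le\bigl(e^{\alpha|\bar U-1/s|}-1\bigr)\tilde\Gamma .$$

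The first factor has $L^4$ norm at most $C/\sqrt m$, since $m\bar U$ is Erlang. The second has $L^4$ norm at most $C\Gamma_\alpha$, by Minkowski's inequality and $U_i\le X_i$. As $\Gamma_\alpha^2\le\Gamma_{2\alpha}$, we obtain $\mathrm{Var}(\Gamma_\alpha^*\mid V)\le C\Gamma_{2\alpha}/m$.

The variables $\zeta=\Gamma^*_\alpha-\mathrm E[\Gamma^*_\alpha\mid V]$ of successive rounds are thus martingale differences with $\mathrm E\zeta^2\le C/m$. By (6),

$$\Gamma_\alpha'-2\le(1-c)(\Gamma_\alpha-2)+\zeta .$$

Iterating bounds $\Gamma_\alpha-2$ by a geometrically weighted sum of these differences. That sum has second moment at most $C/m$. ∎

The exponent $\alpha$ is far from optimal. To improve it, we use the fact that a disk far ahead of the others almost never has a task cancelled. Write $\mathrm E_t$ and $\Pr_t$ for a round chosen uniformly from the first $t$ rounds.

**Lemma 4 (Tail of the lead).** Fix $0<\theta<z-1$. For all $m$, $t\ge1$ and $x\ge0$,

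$$\frac1m\sum_i{\Pr}_t(\ell_i>x)\le Ce^{-\theta x}+\frac Cm e^{-cx}.$$

*Proof.* We may assume that $x$ and $m$ exceed any given constants. For bounded $x$ the claim is trivial, and for bounded $m$ it follows from $\mathrm E\Gamma_\alpha\le2$.

Choose $\nu\in(\theta,z-1)$ and define $\eta$ by $\nu(1-2\eta)=\theta$. By (2),

$$\frac{e^{\nu/s}}{1+\nu}<1. \tag{7}$$

Let $w(v)=\min\{1,e^{\nu(v-x)}\}$ and $h(v)=\int_{-\infty}^vw$. The function $h$ is convex. Since $\ln w$ is $\nu$-Lipschitz, for all real $v$ and $b$ we have

$$h(v+b)-h(v)\le w(v)\,\frac{e^{\nu b}-1}{\nu}. \tag{8}$$

Call $V$ *good* if $\Gamma_\alpha\le e^{\alpha\eta x/2}$. By Lemma 3, $V$ fails to be good with probability at most $Ce^{-\alpha\eta x}/m$. If $V$ is good, at most a fraction $2ne^{-\alpha\eta x/2}$ of any column has lead above $\eta x$.

Suppose that $V$ is good and $\ell_i\ge2\eta x$. If the other disks of the job at disk $i$ all have lead at most $\eta x$, and $X_i\le\eta x$, then task $i$ completes first. Hence

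$$\Pr(U_i\ne X_i\mid V)\le2n^2e^{-\alpha\eta x/2}+e^{-\eta x}.$$

Also $\mathrm E|e^{\nu\bar U}-e^{\nu/s}|\to0$ as $m\to\infty$. For large $x$ and $m$, (7) therefore gives

$$\mathrm E[e^{\nu Y_i}\mid V]\le \mathrm E|e^{\nu\bar U}-e^{\nu/s}|+e^{\nu/s}\Bigl(\frac1{1+\nu}+\Pr(U_i\ne X_i\mid V)\Bigr)\le1-c .$$

For arbitrary $V$ and $i$ we still have $\mathrm E[e^{\nu Y_i}\mid V]\le\mathrm Ee^{\nu\bar U}\le C$. Moreover, $w(\ell_i)\le e^{-\theta x}$ when $\ell_i<2\eta x$. So in all cases (8) gives

$$\mathrm E[h(\ell_i+Y_i)-h(\ell_i)\mid V]\le-c\,w(\ell_i)+Ce^{-\theta x}+C\,\mathbf 1\{V\text{ is not good}\}.$$

Average over $i$, apply (4), and sum over the first $t$ rounds. The left side telescopes to at least $-h(0)\ge-Ce^{-\theta x}$. Since $w(v)\ge\mathbf 1\{v>x\}$, the claim follows. ∎

### B. Bounds on the Mean Response Time

**Theorem 1 (Upper Bound on Mean Response Time).** Fix $1\le k<n$. As $\rho\to1$, shuffled round robin satisfies

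$$T\le(1+o(1))\,(T_{\rm pool}+T_{\log}),$$

uniformly over all multiples $m$ of $n$.

*Proof.* Assume $\rho\ge1/2$ and fix $0<\theta<z-1$. Put $\xi=\bar U-A$. It is independent of $V$, with

$$\mathrm E\xi=-\delta a,\qquad \mathrm E\xi^2=\frac1{sm}+\frac{a^2}g+\delta^2a^2 .$$

By (3), $\bar V'-\bar J=\bar V+\xi$. Squaring gives

$$(\bar V')^2\le(\bar V+\xi)^2+2\bar V'\bar J .$$

If $J_i>0$, then $V_i'=0$ and $\ell_i'=\bar V'$. So for every $x\ge0$,

$$\bar V'\bar J=\frac1m\sum_i\ell_i'J_i\le x\bar J+AH,\qquad\text{where } H=\frac1m\sum_i(\ell_i'-x)^+ .$$

Given $(V,U)$, the variable $H$ is nonincreasing in $A$, as noted after (4). Hence $\mathrm E[AH]\le a\,\mathrm EH$. Integrating Lemma 4 gives $\mathrm E_tH\le C(e^{-\theta x}+e^{-cx}/m)$.

Let $\bar V_{t+1}$ be the average workload in round $t+1$. Averaging over the first $t$ rounds, we get

$$\frac{\mathrm E\bar V_{t+1}^2}t+2\delta a\,\mathrm E_t\bar V\le\mathrm E\xi^2+2x\,\mathrm E_t\bar J+C\Bigl(e^{-\theta x}+\frac{e^{-cx}}m\Bigr). \tag{9}$$

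With $x=0$, this shows that $\mathrm E\bar V_{t+1}=O(\sqrt t)$. Consequently

$$\mathrm E_t\bar J=\delta a+\frac{\mathrm E\bar V_{t+1}}t\longrightarrow\delta a .$$

Now take $x=L/\theta$ in (9), and divide by $2\delta a$. This gives

$$\limsup_{t\to\infty}\mathrm E_t\bar V\le\frac{\rho+k/\rho+C\delta^{c}}{2m\delta}+\frac L\theta+C. \tag{10}$$

A job waits for its release for an expected time of at most $a\le2$. It then stays for time $D_G\le\bar V+\sum_{i\in G}(|\ell_i|+X_i)$. By Lemma 3, the last sum has mean at most $C$. So $T$ obeys the bound (10) with a larger constant. The theorem follows because $\theta$ can be taken arbitrarily close to $z-1$. ∎

**Theorem 2 (Lower Bound on Mean Response Time).** Fix $1\le k<n$. Every feedback-free policy has $T\ge T_{\rm pool}$. There is also $\delta_0=\delta_0(n,k)>0$ such that, for all $\delta\le\delta_0$ and all $m$, every feedback-free policy has

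$$T\ge\frac1{n\mu}\Bigl(\frac{L-2\ln L}{\ln z}-2\Bigr)=(1-o(1))\,T_{\log}.$$

*Proof.* We may assume $T<\infty$. Let $W\le kN$ be the total number of completions that the jobs in the system lack to reach $k$ each. It rises by $k$ at each arrival and falls by at most one at each ring. So it dominates the length of a single queue with batches of size $k$, arrival rate $\lambda$ and service rate $m$. That queue has stationary mean $\rho(k+1)/(2\delta)$. Lemma 1 now gives $T\ge T_{\rm pool}$.

For the second bound, fix $u>0$, a disk $i$ and a time $t$. Let $P$ be the number of rings of the disk in $(t,t+u]$. Let $B$ be the number of tasks at the disk at time $t$, plus the number of placements scheduled there in $(t,t+u]$. At least $(P-B)^+$ rings are wasted.

The variable $P$ is Poisson with mean $u$. Since the policy is feedback-free, $P$ is independent of $B$. The expected waste is thus at least $\mathrm E\psi(B)$, where $\psi(b)=\mathrm E(P-b)^+$ is convex and decreasing.

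Average over $i$ and over $t\in[0,\tau]$, and let $\tau\to\infty$. Each job has at most $n$ tasks. So by Lemma 1, the average of $\mathrm EB$ is asymptotically at most $n\lambda(T+u)/m\le s(T+u)$, and the average waste is asymptotically at most $\delta u$. Jensen's inequality gives

$$\psi\bigl(s(T+u)\bigr)\le\delta u. \tag{11}$$

Let $j$ be the largest integer with

$$q:=j\Bigl(1-\frac sz\Bigr)\le\frac{L-2\ln L}{\ln z},$$

and take $u=j/z$. By (2) and the bound $j!\le e\,j^{j+1/2}e^{-j}$,

$$\Pr(P=j)\ge\frac{\exp\{-j(\ln z-1+1/z)\}}{e\sqrt j}=\frac{z^{-q}}{e\sqrt j}\ge\frac{\delta L^2}{e\sqrt j}.$$

For small $\delta$ this exceeds $\delta u$, because $j$ and $u$ are $O(L)$. Since $\psi(j-1)\ge\Pr(P=j)$, inequality (11) forces $s(T+u)>j-1$. Hence

$$sT>q-1\ge\frac{L-2\ln L}{\ln z}-2 .$$

In the original time unit, $sT$ is $n\mu T$. ∎

**Remark 1.** The proof only needs the placements in $(t,t+u]$ to be independent of the rings after time $t$. So Theorem 2 also holds for a dispatcher that sees the entire state with a lag of at least $L/(\mu'(z-s)\ln z)$.

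**Remark 2.** Without feedback, fixed groups cannot give logarithmic delay. Consider any feedback-free group assignment in the system of [1], including plain round robin. Apply the argument for (11) to a whole group, where each job accounts for at most $k$ completions. For $P$ Poisson with mean $v=nu$, it gives $\mathrm E(P-v-nT)^+\le\delta v$. For integer $v$ we have $\mathrm E(P-v)^+=v\Pr(P=v)\ge\sqrt v/e$. Taking $v\sim(2e\delta)^{-2}$ yields $T=\Omega(1/\delta)$, uniformly in $m$.

### C. Download Time vs. Storage Space Trade-off

Let $T^*$ be the infimum of $T$ over all feedback-free policies. Theorems 1 and 2 give the following.

**Corollary 1.** Fix $1\le k<n$ and let $\rho\to1$, with $m$ depending arbitrarily on $\rho$. Then

$$(1-o(1))\max(T_{\rm pool},T_{\log})\le T^*\le(1+o(1))(T_{\rm pool}+T_{\log}).$$

If $m\delta L\to\infty$, then $T^*\sim T_{\log}$. If $m\delta L\to0$, then $T^*\sim T_{\rm pool}$. In both cases shuffled round robin is asymptotically optimal.

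The design problem of [1, Sec. V] is to meet a delay target with a small fan-out $n$ and small storage $m/k$. When $m\delta L\to\infty$, Corollary 1 reduces it, to first order, to comparing the values of $n\ln z$.

The ratio of the random-forking asymptote (1) to $T_{\log}$ is

$$\frac{z-1}{s-1}>2 .$$

It tends to $2$ as $s\to1$ and grows like $\ln s$ as $s\to\infty$. The coefficient of $L/(n\mu)$ in (1) never falls below one, however low the code rate. The optimal coefficient $1/\ln z$ keeps decreasing, like $1/\ln(n/k)$.

## IV. Comparison with Power-of-$d$ Assignment

We return to the fixed FCFS groups of [1]. Each job samples $d$ distinct groups uniformly and joins one with the fewest jobs. The number of jobs is one of the two measures of work considered in [1, Sec. II-C], and $d=g$ gives join-the-shortest-queue. This measure does not reveal that one disk in a group has run ahead of the others and is about to be idle.

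For $2\le k<n$, let

$$\Lambda(t)=e^t-1+(n-1)\bigl(e^{-t/(k-1)}-1\bigr).$$

This function is convex and unbounded above as $t\to\infty$, with $\Lambda(0)=0$ and $\Lambda'(0)<0$. So there is a unique $y>1$ with $\Lambda(\ln y)=0$.

**Theorem 3 (Lower Bound for Power-of-$d$ Group Assignment).** Fix $2\le k<n$. Then $y<z$. As $\rho\to1$, the policy above satisfies

$$T\ge(1-o(1))\frac{L}{n\mu\ln y},$$

uniformly over $m\ge1/\delta$ and $2\le d\le g$.

*Proof.* For $v>0$ we have $1-e^{-v}<v/(1+v/2)$. Also $\ln z=(z-1)/s>2(1-k/n)$. Thus

$$(n-1)\bigl(1-z^{-1/(k-1)}\bigr)<\frac{(n-1)\ln z}{k-1+\frac12\ln z}<s\ln z=z-1 .$$

So $\Lambda(\ln z)>0$, which means $y<z$. We prove the delay bound in four steps, assuming $\rho\ge1/2$.

*Step 1: One group.* Let a group have $N$ jobs, queue lengths $Q_i$, and $I$ idle disks. Under FCFS, queue $i$ holds the $Q_i$ most recent jobs, and at most $k-1$ queues are shorter than $N$. Put

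$$S=\sum_i(N-Q_i),\qquad W=kN-S .$$

Then $W$ is the sum of the $k$ smallest queue lengths. An arrival raises each of these $k$ numbers by one. A completion at disk $i$ lowers one of them, of value $Q_i$, by one.

Consider a window $[0,u]$ in which the group has $K$ arrivals and disk $j$ completes $M_j$ tasks. Let $i$ be a disk with a shortest queue at time $0$. We have $kQ_i(0)\le W(0)$ and $W(u)\le Q_i(u)+(k-1)N(u)$. Hence

$$kM_i\le k\bigl(Q_i(0)+K-Q_i(u)\bigr)\le W(u)+\sum_jM_j-kQ_i(u)\le(k-1)N(u)+\sum_jM_j .$$

Let $P_j\ge M_j$ count the rings of disk $j$ in the window. It follows that disk $i$ wastes a ring whenever

$$Z:=P_i-\frac1{k-1}\sum_{j\ne i}P_j>N(u). \tag{12}$$

*Step 2: The groups are balanced on average.* Let $\Phi\ge0$ be the sum of the squares of the $k$ smallest queue lengths in a group, minus $W^2/k$. Arrivals do not change $\Phi$. A completion at disk $i$ changes it by $2(W/k-Q_i)+1-1/k$. Summing over the busy disks, its drift is at most

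$$n-2(s-1)S-2IW/k .$$

The system starts empty. So the time averages of $\mathrm ES$ and $\mathrm E[IW]$ over any interval $[0,\tau]$ are at most $C$.

Now let $\Psi=\sum_G(W_G-\bar W)^2$ and $\Delta=\frac1g\sum_G|N_G-\bar N|$, where $G$ runs over the groups. Given the state, the group chosen by an arrival has at most $\bar N-\Delta/2$ jobs in expectation, because $d\ge2$. Its expected value of $W_G-\bar W$ is therefore at most $\bar S-k\Delta/2$. The drift of $\Psi$ is at most

$$2k\lambda\bigl(\bar S-k\Delta/2\bigr)+k^2\lambda+2\sum_GI_GW_G+m .$$

Since $\Psi\ge0$ and $\lambda=\rho sg$, the time average of $\mathrm E\Delta$ is at most $C$. As $\bar N-\bar W/k=\bar S/k$, we obtain

$$\frac1\tau\int_0^\tau\mathrm E\Bigl[\frac1g\sum_G\bigl(N_G-\bar W/k\bigr)^+\Bigr]dt\le C. \tag{13}$$

*Step 3: Few groups are crowded during a window.* Put $b=L/\ln y$. Suppose the theorem fails. Then for some fixed $\eta\in(0,1/5)$, we have $sT\le(1-5\eta)b$ along a sequence with $\delta\to0$. Set

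$$u=\frac{(1-\eta)b}{\Lambda'(\ln y)},\qquad x=(1-4\eta)b .$$

Choose a window of length $u$ whose start is uniform in $[0,\tau]$, and relabel it $[0,u]$. Take $\tau$ large enough for each system in the sequence. By Lemma 1, the expected waste in the window is at most $2\delta mu$. By the same lemma and Markov's inequality, the event $\mathcal E_0=\{\bar W(0)\le kx\}$ has probability at least $\eta$.

The change in $g\bar W$ equals $k$ times the number of arrivals, minus the number of rings, plus the number of wasted rings. So for $v\le u$,

$$\mathrm E|\bar W(v)-\bar W(0)|\le C\bigl(\delta u+\sqrt{u/g}\bigr)\le C .$$

Let $H(v)=\frac1g\sum_G(N_G(v)-x)^+$. Together with (13), this gives $\mathrm E[H(v)\mathbf 1_{\mathcal E_0}]\le C$ for each fixed $v\le u$.

Split the window into $\lceil b^{1/3}\rceil$ equal pieces. By the inequalities of Markov and Chebyshev, the following hold on $\mathcal E_0$, outside an event of probability $o(1)$:

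- At the start of every piece, $H\le b^{2/3}$.
- Every piece has at most twice its expected number of arrivals.

Only arrivals raise $H$, each by at most $1/g$. On this event, therefore, $H\le Cb^{2/3}$ throughout the window.

Call a group *crowded* when it has more than $(1-3\eta)b$ jobs. Let $\mathcal E$ be the event that the crowded fraction stays at most $\varepsilon:=Cb^{-1/3}$ throughout the window. We have shown that $\Pr(\mathcal E)\ge\eta-o(1)$.

*Step 4: Too many rings are wasted.* Call a group *fast* if its variable $Z$ in (12) is at least $(1-\eta)b=u\Lambda'(\ln y)$. Given the past at time $0$, the groups are fast independently, with a common probability $p$.

The variable $Z$ is compound Poisson with log moment generating function $u\Lambda$. For fixed $t>0$, Cramér's theorem gives

$$\Pr(Z\ge u\Lambda'(t))=\exp\{-u(t\Lambda'(t)-\Lambda(t))+o(u)\}.$$

With $t=\ln y$, this yields $p=\delta^{1-\eta+o(1)}$. Since $m\ge1/\delta$, we have $gp\to\infty$. So at least $gp/2$ groups are fast, with probability $1-o(1)$.

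Call an arrival *bad* if it joins a crowded group at a time when the crowded fraction is at most $\varepsilon$. All $d$ groups that it samples must then be crowded. Condition on the past at time $0$ and on all the rings in the window. The arrivals and their samples are independent of these, so bad arrivals to a given group have intensity at most

$$\lambda\,\frac dg\,\varepsilon^{d-1}\le2s\varepsilon ,$$

once $\varepsilon\le1/2$. The expected number of fast groups with more than $\eta b$ bad arrivals is thus at most $gp\cdot2s\varepsilon u/(\eta b)=o(gp)$. The expected number of fast groups that are crowded at time $0$, counted on $\mathcal E$, is at most $\varepsilon gp=o(gp)$.

Hence, with probability at least $\eta-o(1)$, the event $\mathcal E$ holds and at least $gp/4$ fast groups are of neither kind. Each of them ends the window with

$$N_G(u)\le(1-3\eta)b+1+\eta b<(1-\eta)b ,$$

and so wastes a ring by (12). The expected waste is at least $g\,\delta^{1-\eta+o(1)}$. This contradicts the bound $2\delta mu=g\,\delta^{1+o(1)}$. ∎

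Table I compares the coefficients for several codes.

**Table I.** Coefficient of $L/(n\mu)$ in heavy traffic, rounded. The second column has the meaning explained after (1). The last two assume $m\ge1/\delta$.

| $(n,k)$ | Random sampling, from [8] | Power-of-$d$ groups, lower bound $1/\ln y$ | Shuffled round robin, $1/\ln z$ |
|---|---|---|---|
| $(3,2)$ | 3.00 | 1.44 | 1.31 |
| $(4,2)$ | 2.00 | 0.91 | 0.80 |
| $(10,2)$ | 1.25 | 0.46 | 0.38 |
| $(10,1)$ | 1.11 | not covered | 0.28 |

## V. Concluding Remarks

### A. Major Implications

Take exponential disks, fixed $k<n$, and $m\ge1/(1-\rho)$. Regrouping the disks in every round reduces the heavy-traffic delay of the $(m,n,k)$ system from order $1/(1-\rho)$ to $(1+o(1))\frac1{n\mu}\log_z\frac1{1-\rho}$. It needs no extra storage, no longer code and no queue reports. No feedback-free policy has a better leading constant, whatever non-anticipating scheduling the disks use. For $k\ge2$, the reduction is larger than the one obtained by keeping the groups fixed and joining the group with the fewest jobs.

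### B. Future Perspectives

When $m\delta L$ stays bounded away from zero and infinity, our bounds leave a gap of up to a factor two. We do not know whether the two terms add in that range.

Theorem 3 concerns feedback on the number of jobs in a group. It makes no claim about finer measures of work, such as the expected time to empty a group or the lengths of individual disk queues. Finally, both of our main bounds rely on memorylessness. For other read-time distributions, the assignment rule can affect how much work a job consumes, and the optimal feedback-free delay remains open.
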